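\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sR}{\mathsf{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title{Long-horizon mean-field control with a stochastic leader\\ and analytic interactions}
\author{Claude}
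\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ diffusing followers on the torus and one leader with its own Brownian noise. The leader acts with strength $\kappa>0$ through the kernel by which the followers act on each other. This kernel is smooth, and analytic with zero mean in the position of the acting agent. No convexity, smallness, gradient structure or ergodicity is assumed. We show that the leader's noise keeps the mean-field limit accurate far beyond the time $\log N$ at which it can otherwise fail. From every initial state, and under uniformly smooth feedback controls, expectations of smooth observables are accurate to $O(1/N)$ up to any time polynomial in $N$. For all but countably many $\kappa$ this holds up to time $e^{cN}$. Above a finite critical strength $\kappa_*\ge0$ it holds for all times, and below $\kappa_*$ it fails by time $e^{CN}$. We then treat optimal control with a smooth running cost and a quadratic cost of control, for all but countably many $\kappa$ and initial states near a minimal invariant set of the limit. The mean-field optimal feedback, cut off away from that set, is optimal for $N$ followers up to $O(N^{-2})$ per unit time, on horizons up to $e^{cN}$. For the Hegselmann--Krause model with a Gaussian-smoothed kernel and small follower noise we prove that $\kappa_*=0$.
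\end{abstract}

\section{Introduction}

Large systems of interacting agents describe opinion formation, synchronisation and collective motion. Often they can be influenced only through a few lead agents. It is then natural to replace the followers by their mean field and to compute the leader's strategy in the reduced model. Zimper, Djurdjevac, Hartmann, Sch\"utte and Djurdjevac Conrad \cite{Z} justified this procedure for stochastic leaders on a fixed time interval.

Estimates of that kind rest on Gr\"onwall's lemma and give no information after times of order $\log N$. This is a real obstruction in the models one wishes to control. Near an unstable opinion profile, the fluctuations of a finite population become macroscopic in time $\log N$. Even a stable cluster drifts away from its mean-field position in time $N$ \cite{BGP}.

The goal of this paper is to show that the noise of a single leader removes both obstructions, at the level of laws. We work on the torus with constant noise intensities. The leader interacts like a follower of macroscopic weight $\kappa$, and the kernel is analytic with zero mean in the position of the acting agent (Assumption~\ref{ass}). The leader may be arbitrarily weak, and its noise never enters the followers' equations directly.

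\paragraph{Literature review and our contribution}

Mean-field limits with leaders on fixed horizons were obtained in \cite{CZ,ACS,Z}. Without leaders, propagation of chaos is uniform in time under global stability or smallness conditions \cite{DT,LL}. When several equilibria coexist, exponentially long horizons have been reached near a stable equilibrium \cite{Mon,CC}. For gradient systems on the circle, Banerjee \cite{Ban} finds the sharp exponent, modulo rotations and for initial data in the basin of a local minimum. Additive common noise can restore uniqueness of the invariant measure \cite{Mai,DTM}. A leader differs from such a noise because its influence is bounded. It need not be able to move the population between equilibria, and the limit is in general not ergodic.

For controls acting on all agents, convergence uniformly in the horizon is known for linear-quadratic models \cite{BJ}, and under mild flat semiconvexity together with a logarithmic Sobolev inequality \cite{WY}. We know of no such result for a general non-convex problem controlled through a leader.

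Under Assumption~\ref{ass} we prove the following.
\begin{enumerate}
\item The limit has finitely many minimal invariant sets, which we call \emph{phases}. For smooth observables and uniformly smooth feedbacks, the mean-field error is $O(1/N)$ from \emph{every} initial state, up to any polynomial time. For all but countably many $\kappa$ this extends to time $e^{cN}$. It extends to all times if and only if there is one phase, and otherwise it fails by time $e^{CN}$. A critical strength $\kappa_*$ separates the two cases (Theorem~\ref{thm:chaos}).
\item Take any smooth running cost, a quadratic cost of control, $\kappa$ outside the same countable set, and an initial state near a phase. On horizons up to $e^{cN}$, the optimal costs per unit time differ by $O(1/N)$. The mean-field feedback, cut off away from the phase, loses only $O(N^{-2})$ per unit time against all adapted controls (Theorem~\ref{thm:control}).
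\item For even analytic interaction potentials with a unique non-degenerate global minimum, no external drift and small follower noise, $\kappa_*=0$. This covers a smoothed Hegselmann--Krause model (Theorem~\ref{thm:HK}).
\end{enumerate}

The main observation is that the leader can imitate a small change of the population, and so cancel the non-linear feedback which that change produces. What remains is a linear Fokker--Planck equation, which always contracts. We use this twice: infinitesimally along almost every Brownian path, and exactly with rapidly oscillating paths.

Several tools come from earlier work. Gradient bounds by approximate Malliavin integration by parts, and their use for spectral gaps, are due to Hairer and Mattingly \cite{HM06,HM08}. Qualitative approximate inverses are used in \cite{KNS}, and our use of Brownian irregularity is the true roughness argument of \cite{FS}. Finiteness of the phases and their stability for generic parameters have finite-dimensional precedents in \cite{Ara} and \cite{CK}. We compare generators as in \cite{DT,GPW} and use Fleming's logarithmic transformation \cite{Fle}.

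\paragraph{Outline of the paper}

Section~\ref{sec:N} introduces the control problem and the assumptions. Section~\ref{sec:limit} studies the limit for large times, and Section~\ref{sec:chaos} compares it with the particle system. Optimal controls are treated in Section~\ref{sec:control} and the Hegselmann--Krause model in Section~\ref{sec:HK}. Section~\ref{sec:end} lists what remains open. The longer proofs are in the Appendix.

\section[]{The control problem for $N$ followers and a leader}\label{sec:N}

Let $\T^d=\R^d/\mathbb Z^d$, with Lebesgue measure $\m$. For a kernel $K:\T^d\times\T^d\to\R^d$ and a measure $\xi$, write $K\xi(x)=\int K(x,x')\,\xi(dx')$. The followers and the leader evolve by
\begin{equation}\label{eq:N}
\begin{aligned}
dX^i_t&=b(X^i_t,Y^N_t,\mu^N_t)\,dt+\sigma\,dB^i_t,\qquad i=1,\dots,N,\\
dY^N_t&=u_t\,dt+\sigma_Y\,dB^Y_t,
\end{aligned}
\end{equation}
where $\mu^N_t=\frac1N\sum_i\delta_{X^i_t}$, the Brownian motions are independent, and
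\[
b(\cdot,y,\mu)=b_0+K(\mu+\kappa\delta_y).
\]
The following assumption is in force throughout.

\begin{ass}\label{ass}
The constants $\sigma,\sigma_Y,\kappa$ are positive, and $b_0$ and $K$ are $C^\infty$. Moreover $K\m=0$, and $|\partial_y^\alpha K(x,y)|\le C^{|\alpha|+1}\alpha!$ for all $x,y$ and all multi-indices $\alpha$.
\end{ass}

For fixed $\kappa$ the condition $K\m=0$ is only a normalisation, since the mean can be moved into $b_0$. Whenever $\kappa$ varies, the other data are held fixed.

The state $Z^N_t=(Y^N_t,\mu^N_t)$ lies in the compact space $E=\T^d\times\mathcal P(\T^d)$. Let $E_N\subset E$ be the set of states with $N$ followers. The mean-field limit $Z_t=(Y_t,g_t)$ solves the PDE/SDE system of \cite{Z},
\begin{equation}\label{eq:MF}
\partial_tg_t=\tfrac{\sigma^2}2\Delta g_t-\nabla\cdot\big(g_t\,b(\cdot,Y_t,g_t)\big),\qquad dY_t=u_t\,dt+\sigma_Y\,dB^Y_t .
\end{equation}
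Given $\lambda>0$ and a running cost $r$, the leader minimises
\[
J^N_T(u;z)=\E\int_0^T\Big(r(Z^N_t)+\frac\lambda2|u_t|^2\Big)dt,\qquad Z_0^N=z .
\]
Let $V^N_T(z)$ be the infimum over all square integrable, progressively measurable controls. These may depend on the paths of all agents. We define $J_T$ and $V_T$ in the same way for \eqref{eq:MF}.

\paragraph{Smooth functions}
For $k\ge0$ let $s_k=(k+1)(d+2)$, let $H_k$ be the space of zero-mean distributions in $H^{-s_k}(\T^d)$, and put $\X_k=\T^d\times(\m+H_k)\supset E$. Distances, balls and neighbourhoods in $E$ refer to the metric of $\X_1$, which induces the weak topology.

A function on $E$ is \emph{smooth} if, for every $k$, it extends to a bounded function on $\X_k$ with bounded derivatives of all orders. Examples are $\phi(y,\langle\varphi_1,\mu\rangle,\dots,\langle\varphi_n,\mu\rangle)$ with $\phi,\varphi_i\in C^\infty$. These are dense in $C(E)$ and provide smooth cutoff functions. Derivatives at points of $E$ depend only on nearby values in $E$, because $\mathcal P(\T^d)$ is convex and its differences span a dense subspace of $H_k$. For $F\subset E$ and a given $k$, set
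\[
[f]_{j,F}=\sup_{z\in F}\|D^jf(z)\|,\qquad \|f\|_{k,F}=\sum_{j=0}^k[f]_{j,F},
\]
with derivatives measured in $\X_k$. We omit $F$ when $F=E$. The cost $r$ is assumed smooth.

A feedback $u(t,z)$ is smooth if it has such extensions in $z$ whose derivatives of every order are jointly continuous, and bounded on bounded time intervals. A family $\U$ of smooth feedbacks is \emph{admissible} if $\sup_{u\in\U,\,t\ge0}\|u(t,\cdot)\|_k<\infty$ for every $k$. We fix such a family, containing $0$, and for $u\in\U$ write
\[
P_{s,t}f(z)=\E[f(Z_t)\mid Z_s=z].
\]
Constants may depend on the data and on $\U$. They never depend on $u\in\U$, on $N$ or on the initial state.

\paragraph{Standard facts}
We use three properties of parabolic equations.

\begin{itemize}
\item[(F1)] Multiply the transport term in \eqref{eq:MF} by a smooth cutoff in $\|g-\m\|_{H_k}^2$ which equals one near $\mathcal P(\T^d)$. The heat semigroup maps $H^{-s-1}$ to $H^{-s+a}$ with norm $O(t^{-(1+a)/2})$, which is integrable for $0\le a<1$. Hence, by the mild formulation, $Z_t$ is a smooth function of $Z_0\in\X_k$ and of the continuous path $B^Y$. On bounded time intervals its derivatives are bounded, uniformly in the path, in $Z_0\in E$ and in $u\in\U$. For $t>0$ the derivative in $Z_0$ is a compact operator.

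\item[(F2)] Consider the linear diffusion with drift $b_0+K\xi_t$, where the measures $\xi_t$ have uniformly bounded total variation. Its transition densities over unit time are bounded below by a positive constant and bounded in every $C^n$. By Doeblin's argument, zero-mean solutions of the forward equation decay exponentially in $L^\infty$. Solutions of the backward equation on $[0,\tau]$, $\tau\ge1$, satisfy $\|\nabla\varphi_0\|_{C^n}\le C_ne^{-\gamma\tau}\operatorname{osc}\varphi_\tau$.

\item[(F3)] Let $t\mapsto\nu_t\in\mathcal P(\T^d)$ be measurable. The solution of the non-linear equation with drift $b_0+K(g_t+\kappa\nu_t)$ is a limit of solutions driven by continuous leader paths $y_t$ with prescribed endpoints. Indeed, $\nu_t\,dt$ is a weak limit of measures $\delta_{y_t}dt$, and the solutions converge by compactness and uniqueness. We call $\nu$ a \emph{relaxed leader}.
\end{itemize}

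By (F1), $P_{s,t}$ preserves smoothness. The derivatives of $P_{s,t}f$ are norm continuous in time, since the embeddings $H_k\subset H_{k+1}$ are compact.

As $x\mapsto\delta_x$ is $C^2$ with values in $H^{-s_0}$, It\^o's formula applies to smooth functions of $Z$ and $Z^N$. Their generators are $\mathcal L+u\cdot\nabla_y$ and $\mathcal L+u\cdot\nabla_y+\frac1N\Gamma$, where
\begin{align*}
\mathcal Lf&=D_\mu f\big[\tfrac{\sigma^2}2\Delta\mu-\nabla\cdot(\mu b)\big]+\tfrac{\sigma_Y^2}2\Delta_yf,\\
\Gamma f&=\frac{\sigma^2}2\sum_{l=1}^d\int D^2_\mu f[\partial_l\delta_x,\partial_l\delta_x]\,\mu(dx).
\end{align*}
The map $x\mapsto\partial_l\delta_x$ is $C^{s_k}$ with values in $H_{k+2}$. Therefore $\Gamma$ preserves smoothness, and
\begin{equation}\label{eq:Gamma}
\|\Gamma f\|_{k,F}\le C\|f\|_{k+2,F},
\end{equation}
where only derivatives of order at least two are needed on the right. By the Markov property, $P_{s,t}f$ solves the backward Kolmogorov equation on $E$. It\^o's formula for $P_{s,t}f(Z^N_s)$ then gives, when $Z^N_0=Z_0$ and both systems use the same feedback,
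\begin{equation}\label{eq:Duhamel}
\E f(Z^N_t)-\E f(Z_t)=\frac1N\int_0^t\E\big[\Gamma P_{s,t}f(Z^N_s)\big]\,ds .
\end{equation}

\section{Long-time behaviour of the mean-field limit}\label{sec:limit}

Let $R_t(z)$ be the closure of the set of states reached from $z$ at time $t$ along continuous leader paths. For $u=0$ this is the support of the law of $Z_t$. A closed set $F\subset E$ is \emph{invariant} if $R_t(z)\subset F$ for all $z\in F$ and $t\ge0$.

Individual trajectories of \eqref{eq:MF} may separate exponentially fast. Our key estimate shows that this growth disappears after averaging over the leader's noise.

\begin{prop}\label{prop:LY}
For each $k\ge1$ there are $C_0,\gamma_0>0$ with the following property. Let $\tau\ge1$, let $q$ be smooth, and put
\[
Q_\tau f(z)=\E\big[e^{-\int_0^\tau q(Z_t)dt}f(Z_\tau)\mid Z_0=z\big].
\]
There is $C=C(k,\tau,q,\U)$ such that, for all $u\in\U$, smooth $f$ and $1\le j\le k$,
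\begin{equation}\label{eq:LY}
[Q_\tau f]_{j,F}\le C_0e^{-\gamma_0\tau}\,[Q_\tau1]_{0,F}\,[f]_{j,F'}+C\sum_{i<j}[f]_{i,F'}
\end{equation}
whenever $R_\tau(z)\subset F'$ for all $z\in F$.
\end{prop}

The proof is in Appendix~\ref{app:limit}. Take $q=0$ and choose $\tau$ with $C_0e^{-\gamma_0\tau}\le\frac12$. The time shifts of $\U$ again form an admissible family, so \eqref{eq:LY} can be iterated. Induction on $j$, with (F1) for the remaining short interval, yields
\begin{equation}\label{eq:unif}
\|P_{s,t}f\|_k\le C\|f\|_k,\qquad [P_{s,t}f]_1\le C_1\big(e^{-\gamma(t-s)}[f]_1+[f]_0\big)
\end{equation}
for all $s\le t$. The second bound will be used with $k=1$.

\begin{defn}
A \emph{phase} is a minimal non-empty invariant set.
\end{defn}

By compactness, every non-empty invariant set contains a phase. Distinct phases are disjoint.

\begin{prop}\label{prop:phases}
\textup{(i)} There are finitely many phases $A_1,\dots,A_m$.

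\textup{(ii)} For every $\delta>0$ and every sufficiently large $T$ there is $\eta>0$ such that each $z\in E$ admits a phase $A$ with
\[
\PP\big(Z_{s+T}\in B(a,\delta)\mid Z_s=z\big)\ge\eta\qquad\text{for all }a\in A,\ s\ge0,\ u\in\U .
\]
\end{prop}

This is also proved in Appendix~\ref{app:limit}. Fix points $a_i\in A_i$. Fix smooth functions $0\le\chi_i\le1$ equal to one near $A_i$ and to zero near the other phases. If $m=1$, take $\chi_1\equiv1$.

\begin{lemma}\label{lem:decay}
For each $k\ge1$ there are $C,\gamma>0$ such that, for smooth $f$ and $0\le s\le t$,
\[
\Big\|P_{s,t}f-\sum_ic_i\,P_{s,t}\chi_i\Big\|_k\le Ce^{-\gamma(t-s)}\|f\|_k,\qquad c_i=P_{0,t}f(a_i).
\]
\end{lemma}

\begin{proof}
After subtracting $\sum c_i\chi_i$ from $f$ we may assume that all $c_i$ vanish. The number $c_i$ is an average of $h=P_{s,t}f$ over $A_i$. So on every phase $h$ takes a value $\le0$ and a value $\ge0$.

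Put $\delta=1/(8C_1)$. Take $T$ and $\eta$ from Proposition~\ref{prop:phases}(ii), with $C_1e^{-\gamma T}\le\frac12$. Applying that proposition at the two points just found, and using \eqref{eq:unif}, we get
\[
[P_{s-T,s}h]_0\le(1-\eta)[h]_0+\eta\delta[h]_1,\qquad [P_{s-T,s}h]_1\le\tfrac12[h]_1+C_1[h]_0 .
\]
Hence $[h]_0+\frac{\eta}{2C_1}[h]_1$ contracts by the factor $\max(1-\eta/2,3/4)$ at each step. This gives exponential decay of $[P_{s,t}f]_0$. The derivatives follow from \eqref{eq:LY} by induction on their order.
\end{proof}

The fluctuations of a finite population act like small jumps of the limit. This suggests the next definition.

\begin{defn}
A \emph{$\delta$-chain} is a sequence $z_n\in E$ with $\dist(z_{n+1},R_1(z_n))<\delta$. A phase $A$ is \emph{stable} if for each $\varepsilon>0$ there is $\delta>0$ such that every $\delta$-chain starting within $\delta$ of $A$ stays within $\varepsilon$ of $A$.
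\end{defn}

\begin{prop}\label{prop:kappa}
For all but countably many $\kappa$, every phase is stable. The number of phases is non-increasing in $\kappa$ and equals one for large $\kappa$. Thus there is $\kappa_*\in[0,\infty)$ with one phase for $\kappa>\kappa_*$ and several phases for $0<\kappa<\kappa_*$.
\end{prop}

We defer the proof to Appendix~\ref{app:limit}.

\begin{remark}
One has $\kappa_*>0$ whenever the equation without a leader has two exponentially stable stationary states. For large $\tau$, its time-$\tau$ map sends a small ball around each state into the ball of half the radius. A leader changes this map by $O(\kappa)$, so for small $\kappa$ there are two disjoint invariant sets.
\end{remark}

\section{Propagation of chaos on long horizons}\label{sec:chaos}

We measure the quality of the mean-field limit by
\[
e_N(t)=\sup\big\{|\E f(Z^N_t)-\E f(Z_t)|:\ u\in\U,\ Z^N_0=Z_0\in E_N,\ f\text{ smooth},\ \|f\|_2\le1\big\}.
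\]

\begin{theorem}\label{thm:chaos}
Let Assumption~\ref{ass} hold and let $\U$ be admissible. There are positive constants $C_p,C,c$ such that:
\begin{itemize}
\item[\textup{(a)}] For every $p\in\mathbb N$ and all $N$ and $t$, $\ e_N(t)\le C_p\,(N^{-1}+tN^{-p})$.
\item[\textup{(b)}] If every phase is stable, and hence for all but countably many $\kappa$, then $e_N(t)\le C/N$ for $t\le e^{cN}$.
\item[\textup{(c)}] If there is one phase, and hence for $\kappa>\kappa_*$, then $e_N(t)\le C/N$ for all $t\ge0$.
\item[\textup{(d)}] If there are several phases, and hence for $\kappa<\kappa_*$, then $e_N(t)\ge c$ for all large $N$ and all $t\ge e^{CN}$.
\end{itemize}
\end{theorem}

Part (b) needs a confinement estimate, proved in Appendix~\ref{app:chaos}.

\begin{lemma}\label{lem:confine}
Let $O$ be a neighbourhood of a stable phase $A$. Then $O$ contains an invariant neighbourhood of $A$. Moreover, there are a neighbourhood $O'$ of $A$ and $c,C>0$ such that, for every control and every initial state in $O'\cap E_N$,
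\[
\PP(Z^N_t\notin O\text{ for some }t\le T)\le C(1+T)e^{-cN}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
Insert Lemma~\ref{lem:decay} into \eqref{eq:Duhamel} and use \eqref{eq:Gamma}. For $\|f\|_2\le1$ this gives
\begin{equation}\label{eq:reduced}
|\E f(Z^N_t)-\E f(Z_t)|\le\frac CN+\frac1N\sum_i\int_0^t\big|\E\,\Gamma P_{s,t}\chi_i(Z^N_s)\big|\,ds .
\end{equation}
If $m=1$ the integrand vanishes, which proves (c).

(a) Let $\mathcal I$ be the class of smooth functions that vanish on some neighbourhood of $\bigcup_iA_i$. The operator $\Gamma$ is local and so preserves $\mathcal I$. By (F1), all trajectories starting close enough to a phase stay close to it on a given bounded time interval. Hence $P_{s,t}$ preserves $\mathcal I$, and $\Gamma P_{s,t}\chi_i\in\mathcal I$. We claim that for each $p\ge0$ there are $C_p,\gamma_p>0$ with
\begin{equation}\label{eq:flat}
|\E\phi(Z^N_t)|\le C_p\big(e^{-\gamma_pt}+N^{-p}\big)\|\phi\|_{2p}\qquad\text{for all }\phi\in\mathcal I,\ t\ge0 .
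\end{equation}
The size of the neighbourhood does not enter this bound.

The case $p=0$ is trivial. For $\phi\in\mathcal I$, all $c_i$ in Lemma~\ref{lem:decay} vanish. Thus $\|P_{s,t}\phi\|_{2p+2}\le Ce^{-\gamma(t-s)}\|\phi\|_{2p+2}$. Apply \eqref{eq:flat} for $p$ to $\Gamma P_{s,t}\phi\in\mathcal I$ in \eqref{eq:Duhamel}. We obtain
\[
|\E\phi(Z^N_t)|\le C\|\phi\|_{2p+2}\Big(e^{-\gamma t}+\frac1N\int_0^te^{-\gamma(t-s)}\big(e^{-\gamma_ps}+N^{-p}\big)ds\Big),
\]
which implies \eqref{eq:flat} for $p+1$. By \eqref{eq:Gamma} and \eqref{eq:unif}, $\|\Gamma P_{s,t}\chi_i\|_{2p}$ is bounded uniformly in $s$ and $t$. So \eqref{eq:reduced} and \eqref{eq:flat} give (a).

(b) Choose invariant neighbourhoods $F_j$ of the phases on which every $\chi_i$ is constant. Then $P_{s,t}\chi_i$ is constant on each $F_j$. Hence $\Gamma P_{s,t}\chi_i$ vanishes on the fixed set $O=\bigcup_j\operatorname{int}F_j$. Let $O'$ be the union of the corresponding neighbourhoods from Lemma~\ref{lem:confine}.

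Take a smooth $0\le h\le1$, supported in $O'$ and equal to one near the phases. Proposition~\ref{prop:phases}(ii) gives $T$ and $\eta$ with $P_{s,s+T}h\ge\eta$ on $E$. By \eqref{eq:Duhamel}, for large $N$ the particle system lies in $O'$ at time $s+T$ with probability at least $\eta/2$, whatever its state at time $s$. The Markov property and Lemma~\ref{lem:confine} now give
\[
\PP(Z^N_s\notin O)\le Ce^{-\gamma s}+C(1+s)e^{-cN}.
\]
So the integrals in \eqref{eq:reduced} are bounded for $t\le e^{cN/2}$. Finitely many small $N$ are absorbed in $C$.

(d) Take $u=0$ and $f=\chi_1$. Choose $z_i^N\in E_N$ converging to $a_i$, for $i=1,2$. By \eqref{eq:unif}, $P_{0,t}f(z_1^N)\to1$ and $P_{0,t}f(z_2^N)\to0$, uniformly in $t$.

Each drift in \eqref{eq:N} is bounded. By Girsanov's theorem, the Cauchy--Schwarz inequality and the lower bound for the heat kernel, the configuration at time one lies in a Borel set $S\subset\T^{d(N+1)}$ with probability at least $e^{-CN}|S|^2$, from any starting point. Either $S$ or its complement has volume at least $\frac12$. So each unit time step contracts total variation by the factor $1-\frac14e^{-CN}$. For $t\ge e^{2CN}$, the expectations of $f(Z^N_t)$ from $z_1^N$ and $z_2^N$ therefore differ by $o(1)$. For large $N$, one of them differs from its mean-field value by at least $\frac13$.
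\end{proof}

\begin{remark}
Parts (a)--(c) also hold when the followers start i.i.d.\ with law $g_0$ and the limit starts from $g_0$, as in \cite{Z}. Indeed, $\mu_0^N-g_0$ is centred and has mean square $O(1/N)$ in $H_2$. Taylor's formula and \eqref{eq:unif} bound the extra error by $C/N$, uniformly in $t$.
\end{remark}

\begin{remark}\label{rem:log}
Without the leader's noise the limit can fail at time $\log N$. Take $d=1$, $b_0=0$, $\sigma^2=1/(2\pi^2)$ and $K(x,x')=\frac2\pi\cos(2\pi x)\sin(2\pi x')$. Let the leader rest at $0$, and start $N\ge3$ followers at the points $j/N$. By symmetry $g_t$ solves the heat equation, so $\langle\cos4\pi\cdot,g_t\rangle=0$ for all $t$.

Put $\alpha_t=\langle\sin2\pi\cdot,\mu^N_t\rangle$ and $\beta_t=\langle\cos4\pi\cdot,\mu_t^N\rangle$. Then $\alpha$ has drift $(1+2\beta)\alpha$ and quadratic variation rate $(1+\beta)/N$. With $v=N\alpha^2$, the drift of $\log(1+v)$ is
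\[
\frac{2(1+2\beta)v}{1+v}+\frac{(1+\beta)(1-v)}{(1+v)^2}\ge\frac12-5|\beta| .
\]
Since $0\le\log(1+v)\le\log(1+N)$, we get $\E\beta_t^2\ge1/400$ at some time $t\le4\log(1+N)$.
\end{remark}

\section{Optimal control on long horizons}\label{sec:control}

In \cite{Z} the cost is minimised over a fixed class of regular feedbacks. For admissible classes, Theorem~\ref{thm:chaos} applied to $r+\frac\lambda2|u(t,\cdot)|^2$ gives the following.

\begin{cor}\label{cor:class}
For all $u\in\U$ and $z\in E_N$ we have $|J^N_T(u;z)-J_T(u;z)|\le CT/N$. This holds for $T\le N^p$ in general, with $C$ depending on $p$; for $T\le e^{cN}$ if every phase is stable; and for all $T$ if there is one phase. On these horizons, any minimiser of $J_T(\cdot;z)$ in $\U$ minimises $J^N_T(\cdot;z)$ in $\U$ up to $2CT/N$.
\end{cor}

We now allow all controls. Let $Q_t$ be the operator of Proposition~\ref{prop:LY} with $u=0$ and $q=r/(\lambda\sigma_Y^2)$. The function $\psi_t=Q_t1$ is smooth and positive, and $\partial_t\psi=\mathcal L\psi-q\psi$ on $E$. Hence $v_t=-\lambda\sigma_Y^2\log\psi_t$ solves
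\begin{equation}\label{eq:HJB}
\partial_tv=\mathcal Lv-\frac1{2\lambda}|\nabla_yv|^2+r,\qquad v_0=0 .
\end{equation}
With $u^*_T(t,\cdot)=-\lambda^{-1}\nabla_yv_{T-t}$, It\^o's formula gives
\[
J_T(u;z)=v_T(z)+\frac\lambda2\,\E\int_0^T|u_t-u_T^*(t,Z_t)|^2dt .
\]
So $V_T=v_T$, and $u^*_T$ is the unique optimal control. This much is the classical argument of \cite{Fle}. The difficulty is to bound the derivatives of $V_T$ independently of $T$.

\begin{lemma}\label{lem:value}
Every stable phase has arbitrarily small invariant neighbourhoods $F$ such that $\sup_{T\ge0}[V_T]_{j,F}<\infty$ for all $k$ and $1\le j\le k$.
\end{lemma}

The proof is given in Appendix~\ref{app:control}.

\begin{theorem}\label{thm:control}
Let Assumption~\ref{ass} hold, let $r$ be smooth and $\lambda>0$, and let $A$ be a stable phase. There are a neighbourhood $O$ of $A$, a smooth cutoff $\chi$ equal to one on $O$, and $c,C>0$ with the following property. Put $\bar u_T=\chi u^*_T$. For all $N$, all $T\le e^{cN}$ and all $z\in O\cap E_N$,
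\[
|V^N_T(z)-V_T(z)|\le\frac{CT}N,\qquad J^N_T(\bar u_T;z)-V^N_T(z)\le\frac{CT}{N^2}.
\]
Moreover, every control $u$ satisfies, along its own trajectory,
\[
\frac\lambda4\,\E\int_0^T|u_t-\bar u_T(t,Z^N_t)|^2dt\le J^N_T(u;z)-V^N_T(z)+\frac{CT}{N^2}.
\]
\end{theorem}

In particular, on these horizons any optimal control for $N$ followers is within $O(1/N)$ of the feedback $\bar u_T$, in time-averaged $L^2$ norm.

\begin{proof}
Take $F$ from Lemma~\ref{lem:value}, so small that every $\chi_i$ is constant on it. Take an invariant neighbourhood $F'\subset\operatorname{int}F$ of $A$. Let $\chi$ equal one near $F'$ and have support in $\operatorname{int}F$. Extend $\bar u_T$ by zero for $t>T$. By Lemma~\ref{lem:value}, the family $\{\bar u_T:T\ge0\}$ is admissible. Using the transition operators of $\bar u_T$, define
\[
w(t,\cdot)=\int_t^TP_{t,s}\big(\chi\,\Gamma V_{T-s}\big)\,ds .
\]
By \eqref{eq:Gamma}, all norms of $\chi\Gamma V_{T-s}$ are bounded uniformly in $s$ and $T$. Thus $|w|\le CT$. The derivatives of $P_{t,s}\chi_i$ vanish on $F'$. So Lemma~\ref{lem:decay} bounds $\nabla_yw$ and $\Gamma w$ on $F'$, uniformly in $t$ and $T$. On $F'$ we also have $(\partial_t+\mathcal L+\bar u_T\cdot\nabla_y)w=-\Gamma V_{T-t}$.

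Put $\Theta(t,\cdot)=V_{T-t}+w(t,\cdot)/N$. For any $u\in\R^d$, equation \eqref{eq:HJB} gives on $F'$
\[
\Big(\partial_t+\mathcal L+u\cdot\nabla_y+\frac\Gamma N\Big)\Theta+r+\frac\lambda2|u|^2
=\frac\lambda2|u-\bar u_T|^2+\frac{(u-\bar u_T)\cdot\nabla_yw}N+\frac{\Gamma w}{N^2}.
\]
The right side is at least $\frac\lambda4|u-\bar u_T|^2-CN^{-2}$. For $u=\bar u_T$ it is at most $CN^{-2}$.

Apply It\^o's formula to $\Theta(t,Z^N_t)$ until $T$ or the first exit from $\operatorname{int}F'$. Lemma~\ref{lem:confine} provides $O\subset F'$ such that, under any control, an exit occurs with probability at most $C(1+T)e^{-cN}$. We have $\Theta(T,\cdot)=0$ and $|\Theta|\le CT$. After an exit, the running cost is at least $\frac\lambda4|u-\bar u_T|^2-C$, and it is at most $C$ if $u=\bar u_T$. So exits contribute at most $CT(1+T)e^{-cN}$, which is $O(TN^{-2})$ for $T\le e^{cN/2}$. Therefore
\begin{align*}
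J^N_T(u;z)&\ge\Theta(0,z)+\frac\lambda4\,\E\int_0^T|u_t-\bar u_T(t,Z_t^N)|^2dt-\frac{CT}{N^2},\\
J^N_T(\bar u_T;z)&\le\Theta(0,z)+\frac{CT}{N^2}.
\end{align*}
Hence $|V^N_T(z)-\Theta(0,z)|\le CT/N^2$. Since $|w|\le CT$, all three claims follow.
\end{proof}

\section{Application to a smoothed noisy Hegselmann--Krause model}\label{sec:HK}

Let $b_0=0$ and $K(x,x')=-\nabla W(x-x')$, with $W$ even and real analytic on $\T^d$. Then Assumption~\ref{ass} holds. Put $\vartheta=\sigma^2/2$. Without the leader, \eqref{eq:MF} is the gradient flow of the free energy
\[
\mathcal F(g)=\vartheta\int g\log g+\frac12\int g\,(W*g).
\]
Its stationary states are the densities $g\propto e^{-W*g/\vartheta}$. We call such a state \emph{weakly stable} if the second variation
\[
\mathcal Q(\varphi)=\vartheta\int\varphi^2\,dg+\iint W(x-x')\varphi(x)\varphi(x')\,g(dx)g(dx')
\]
is non-negative on $L^2_0(g)=\{\varphi\in L^2(g):\int\varphi\,dg=0\}$.

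\begin{prop}\label{prop:gradient}
For every $\kappa>0$, each phase contains a weakly stable stationary state together with all its translates, for every position of the leader.
\end{prop}

\begin{theorem}\label{thm:HK}
Suppose in addition that $0$ is the only global minimum of $W$ and that $\nabla^2W(0)$ is positive definite. There is $\sigma_*=\sigma_*(W)>0$ such that, for $\sigma<\sigma_*$, the weakly stable stationary state is unique up to translation. For such $\sigma$ and all $\kappa,\sigma_Y>0$ there is one phase, and
\[
\sup_{t\ge0}e_N(t)\le C/N .
\]
\end{theorem}

Both results are proved in Appendix~\ref{app:HK}. The proof shows that the stable state is a single cluster, which concentrates at a point as $\sigma\to0$. It lies in the unique phase. So a leader of any strength can steer any population arbitrarily close to this consensus, at any chosen location.

The Hegselmann--Krause model in \cite[Section 6]{Z} has $d=1$, a confidence radius $R<\frac12$, a follower coupling $k_F$ and a leader coupling $k_L$. It corresponds to $\kappa=k_L/k_F$ and $W_0(x)=\frac{k_F}2\min(x^2,R^2)$ for $|x|\le\frac12$. In \cite{Z} the jump of $W_0'$ is removed by a Lipschitz interpolation. We use instead the analytic regularisation $W=e^{\varepsilon\Delta}W_0$, for any fixed $\varepsilon>0$.

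The odd function $W'$ solves the heat equation on $(0,\frac12)$ with zero boundary values and non-negative, non-zero initial data. So $W'>0$ on $(0,\frac12)$ by the strong maximum principle, and $W''(0)>0$ by Hopf's lemma. Theorem~\ref{thm:HK} therefore applies.

Consider small $\sigma$ and a smooth consensus cost such as $r(y,\mu)=\int\sin^2(\pi(y-x))\,\mu(dx)$. Then Corollary~\ref{cor:class} holds for all horizons, all initial opinion profiles and all $k_L>0$. Theorem~\ref{thm:control} holds near consensus for all but countably many $k_L$.

\section{Conclusion and outlook}\label{sec:end}

Under Assumption~\ref{ass}, neither instabilities nor symmetries limit the validity of the mean-field description with a stochastic leader. The only obstruction is the coexistence of phases between which the leader cannot move the population. For all but countably many strengths, this obstruction is felt only after an exponentially long time.

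Our estimates compare laws and costs, and they do not assert that synchronously coupled trajectories stay close. The constants come from compactness and are not explicit. Three questions remain open. First, the proof needs analyticity, so compactly supported confidence kernels are not covered. Second, at the exceptional strengths with several phases we only know that the horizon lies between superpolynomial and exponential. Third, unrestricted controls are treated only near a stable phase. From a general initial state the leader might hold the population near an unstable configuration, and this needs a separate analysis.

\begin{thebibliography}{99}\small
\bibitem{Ara} V. Ara\'ujo. Attractors and time averages for random maps. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 17, 2000.
\bibitem{ACS} G. Ascione, D. Castorina, F. Solombrino. Mean-field sparse optimal control of systems with additive white noise. \emph{SIAM J. Math. Anal.} 55, 2023.
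\bibitem{Ban} S. Banerjee. Metastability and sharp propagation-of-chaos thresholds for mean-field interacting diffusions on the circle. arXiv:2610.08755.
\bibitem{BJ} E. Bayraktar, J. Jian. Uniform-in-time convergence and turnpike properties of linear-quadratic mean field control problems with common noise. arXiv:2601.07815.
\bibitem{BGP} L. Bertini, G. Giacomin, C. Poquet. Synchronization and random long time dynamics for mean-field plane rotators. \emph{Probab. Theory Related Fields} 160, 2014.
\bibitem{CZ} R. Carmona, X. Zhu. A probabilistic approach to mean field games with major and minor players. \emph{Ann. Appl. Probab.} 26, 2016.
\bibitem{CC} S. Chan-Ashing, Q. Cormier. Metastable confinement of particle systems near linearly stable McKean--Vlasov equilibria. arXiv:2610.13655.
\bibitem{CK} F. Colonius, W. Kliemann. \emph{The Dynamics of Control}. Birkh\"auser, 2000.
\bibitem{DTM} F. Delarue, E. Tanr\'e, R. Maillet. Ergodicity of some stochastic Fokker--Planck equations with additive common noise. arXiv:2405.09950.
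\bibitem{DT} F. Delarue, A. Tse. Uniform in time weak propagation of chaos on the torus. arXiv:2104.14973.
\bibitem{EN} K.-J. Engel, R. Nagel. \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.
\bibitem{Fle} W. H. Fleming. Exit probabilities and optimal stochastic control. \emph{Appl. Math. Optim.} 4, 1978.
\bibitem{FS} P. Friz, A. Shekhar. Doob--Meyer for rough paths. \emph{Bull. Inst. Math. Acad. Sin.} 8, 2013.
\bibitem{GPW} M. Germain, H. Pham, X. Warin. Rate of convergence for particle approximation of PDEs in Wasserstein space. \emph{J. Appl. Probab.} 59, 2022.
\bibitem{HM06} M. Hairer, J. C. Mattingly. Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing. \emph{Ann. of Math.} 164, 2006.
\bibitem{HM08} M. Hairer, J. C. Mattingly. Spectral gaps in Wasserstein distances and the 2D stochastic Navier--Stokes equations. \emph{Ann. Probab.} 36, 2008.
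\bibitem{KS} O. Kallenberg, R. Sztencel. Some dimension-free features of vector-valued martingales. \emph{Probab. Theory Related Fields} 88, 1991.
\bibitem{KNS} S. Kuksin, V. Nersesyan, A. Shirikyan. Exponential mixing for a class of dissipative PDEs with bounded degenerate noise. arXiv:1802.03250.
\bibitem{LL} D. Lacker, L. Le Flem. Sharp uniform-in-time propagation of chaos. \emph{Probab. Theory Related Fields} 187, 2023.
\bibitem{Mai} R. Maillet. A note on the long-time behaviour of stochastic McKean--Vlasov equations with common noise. arXiv:2306.16130.
\bibitem{Mon} P. Monmarch\'e. Long-time propagation of chaos and exit times for metastable mean-field particle systems. arXiv:2503.00157.
\bibitem{WY} S. Wang, W. Yan. Turnpike-type chaoticity for mean field control problems. arXiv:2612.50142.
\bibitem{Z} S. Zimper, A. Djurdjevac, C. Hartmann, C. Sch\"utte, N. Djurdjevac Conrad. Mean-field optimal control with stochastic leaders. arXiv:2512.19201.
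\end{thebibliography}

\section{Appendix}

\subsection{Proofs for Section \ref{sec:limit}}\label{app:limit}

\begin{proof}[Proof of Proposition~\ref{prop:LY}]
For the uncontrolled dynamics write $Z_\tau=\Phi(z,\omega)$, where $\omega$ is the path of $B^Y$. Let $\sJ=D_z\Phi$, and let $\sM$ be the derivative of $\Phi$ in $\omega$ along the Cameron--Martin space $\mathcal H$. By (F1), both operators are bounded and Lipschitz in $z$, uniformly in $\omega$, and $\sJ$ is compact.

\emph{Step 1: directions missed by the noise contract.} We claim that there is $\theta=Ce^{-\gamma\tau}$, with $C,\gamma$ independent of $\tau$, such that for almost every $\omega$, every $z\in E$ and every continuous functional $\ell$ on $\R^d\times H_k$,
\begin{equation}\label{eq:key}
\ell\sM=0\quad\Longrightarrow\quad\|\ell\sJ\|\le\theta\|\ell\| .
\end{equation}
Write $b_t=b(\cdot,Y_t,g_t)$. Perturb $z$ by $\zeta=(y',\xi_0)$ and $\omega$ by $h$. The leader changes by $y'+\sigma_Yh_t$, and the population by the solution of
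\[
\partial_t\xi=\tfrac{\sigma^2}2\Delta\xi-\nabla\cdot(\xi b_t)-\nabla\cdot\Big(g_t\big[K\xi+\kappa\nabla_yK(\cdot,Y_t)(y'+\sigma_Yh_t)\big]\Big).
\]
Represent $\ell$ by $(p,\varphi_\tau)$, where $p\in\R^d$ and $\varphi_\tau\in H^{s_k}$ has zero mean. Let $\varphi\in C([0,\tau];H^{s_k})$ solve the adjoint equation
\begin{equation}\label{eq:adj}
-\partial_t\varphi=\tfrac{\sigma^2}2\Delta\varphi+b_t\cdot\nabla\varphi+\Psi_t,\qquad \Psi_t(y)=\int\nabla\varphi_t(x)\cdot K(x,y)\,g_t(dx).
\end{equation}
Duality gives
\[
\ell(\sJ\zeta+\sM h)=p\cdot(y'+\sigma_Yh_\tau)+\langle\varphi_0,\xi_0\rangle+\kappa\int_0^\tau\nabla\Psi_t(Y_t)\cdot(y'+\sigma_Yh_t)\,dt .
\]
Thus the same function $\Psi$ is both the non-local term of \eqref{eq:adj} and the quantity tested by the leader. If $\ell\sM=0$, then $p=0$ and $\nabla\Psi_t(Y_t)=0$ for all $t$. In that case $\ell\sJ\zeta=\langle\varphi_0,\xi_0\rangle$.

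Almost every $\omega$ has two properties. It is $\frac25$-H\"older continuous. Also, for each rational $t<\tau$, every point of $\R^d$ is an accumulation point of $\varepsilon^{-1/2}(\omega_{t+\varepsilon}-\omega_t)$ as $\varepsilon\downarrow0$. The second property follows from scaling and Blumenthal's zero-one law, applied to countably many balls. The exceptional set does not depend on $z$ or $\ell$.

Since $s_k>d/2+3$, the function $\varphi_t$ is bounded in $C^3$ and $\partial_t\varphi_t$ is bounded in $C^1$. The weak form of \eqref{eq:MF} then shows that every derivative $G_t=\partial^\alpha\Psi_t$ is Lipschitz in $t$, uniformly in $y$. If $G_t(Y_t)=0$ for all $t$, Taylor's formula gives
\[
\nabla G_t(Y_t)\cdot(\omega_{t+\varepsilon}-\omega_t)=O(\varepsilon^{4/5}).
\]
Dividing by $\varepsilon^{1/2}$ shows that $\nabla G_t(Y_t)=0$ for rational $t$, and by continuity for all $t$. By induction, all derivatives of $\Psi_t$ of positive order vanish at $Y_t$.

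By Assumption~\ref{ass}, $\Psi_t$ is analytic and has zero mean. Hence $\Psi_t\equiv0$. Equation \eqref{eq:adj} is then a linear backward Kolmogorov equation, and (F2) gives \eqref{eq:key}.

\emph{Step 2: an approximate inverse.} Let $\Pi$ be the orthogonal projection onto $(\operatorname{ran}\sM)^\perp$. By \eqref{eq:key}, $\|\Pi\sJ\|\le\theta$. The operator $(I-\Pi)\sJ$ is compact, with range in the closure of $\operatorname{ran}\sM$. So it is a norm limit of operators $\sM v$ with $v:\R^d\times H_k\to\mathcal H$ of finite rank. If $(v_n)$ is a fixed dense sequence of finite-rank operators, then $\inf_n\|\sJ-\sM v_n\|\le\theta$ almost surely.

Fix $z$ and $\varepsilon>0$. Let $S_n$ be the event that $n$ is the first index with $\|\sJ-\sM v_n\|<2\theta$. Keep finitely many of these events, and approximate their indicators in $L^{2k}$ by smooth cylinder functions $\phi_n(\omega)$ that are bounded with bounded derivatives. We obtain a finite sum $v=\sum_n\phi_nv_n$ such that $\sR=\sJ-\sM v$ satisfies
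\begin{equation}\label{eq:res}
\big\|(\|\sR\|-2\theta)_+\big\|_{L^{2k}}<\varepsilon .
\end{equation}
The same $v$ works in a neighbourhood of $z$. By compactness, finitely many such $v$ serve all $z\in E$.

\emph{Step 3: integration by parts.} By Girsanov's theorem, $Q_\tau f(z)=\E[\rho f(\Phi)]$, where
\[
\rho=\exp\Big(\frac1{\sigma_Y}\int_0^\tau u\cdot dB^Y-\int_0^\tau\Big(\frac{|u|^2}{2\sigma_Y^2}+q\Big)dt\Big)
\]
is evaluated along the uncontrolled trajectory. By (F1), $\rho$ and its derivatives in unit directions of $z$ and of $\mathcal H$ have moments of all orders, uniformly in $z\in E$ and $u\in\U$. For unit vectors $\zeta_1,\dots,\zeta_j$, the chain rule therefore gives
\[
D^jQ_\tau f(z)[\zeta_1,\dots,\zeta_j]=\E\big[\rho\,D^jf(\Phi)[\sJ\zeta_1,\dots,\sJ\zeta_j]\big]+O\Big(\sum_{i<j}[f]_{i,F'}\Big).
\]
Substitute $\sJ=\sR+\sM v$ in one argument after another.

The term with $\sR$ in every argument is at most $[f]_{j,F'}\E[\rho\|\sR\|^j]$. We have $\E\rho=Q_\tau1(z)\ge e^{-\tau[q]_0}$. So for small $\varepsilon$, \eqref{eq:res} and the Cauchy--Schwarz inequality give $\E[\rho\|\sR\|^j]\le(3\theta)^jQ_\tau1(z)$. This yields the first term of \eqref{eq:LY}.

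The other terms are finite sums of expressions $\E\big[\rho\phi_nD^jf(\Phi)[\sM h,\mathbf e]\big]$. Here $h=v_n\zeta_i$ is deterministic, and $\mathbf e$ consists of $j-1$ vectors of the form $\sJ\zeta_l$ or $\sR\zeta_l$. Put $G=D^{j-1}f(\Phi)[\mathbf e]$. Then
\[
D^jf(\Phi)[\sM h,\mathbf e]=\partial_hG+O([f]_{j-1,F'}).
\]
Gaussian integration by parts gives
\[
\E[\rho\phi_n\,\partial_hG]=\E\Big[G\Big(\rho\phi_n\int_0^\tau\dot h\cdot dB^Y-\partial_h(\rho\phi_n)\Big)\Big]=O([f]_{j-1,F'}).
\]
Only finitely many $v$ occur, so the constants are uniform in $z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phases}]
Write $P_t$ for the semigroup with $u=0$.

(i) Let $A\ne A'$ be phases. Take a smooth $0\le f\le1$ equal to one on $A$ and zero on $A'$. Then $P_tf$ has the same values there. Letting $t\to\infty$ in \eqref{eq:unif} gives $\dist(A,A')\ge1/C_1$. Since $E$ is compact, there are finitely many phases.

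(ii) We first show that, on a phase $A$, $P_tf$ converges uniformly to a constant for every $f\in C(A)$. The semigroup is strongly continuous on $C(A)$. Its orbits are relatively compact, by \eqref{eq:unif}, the Arzel\`a--Ascoli theorem and density. For such semigroups, the Jacobs--de Leeuw--Glicksberg theorem \cite[Section V.2]{EN} splits the space into $\{f:\|P_tf\|\to0\}$ and the closed span of the solutions of $P_tf=e^{i\alpha t}f$, $\alpha\in\R$. We must show that these solutions are constant.

Normalise such a solution by $\max|f|=1$. If $|f(z)|=1$, then $f=e^{i\alpha t}f(z)$ on $R_t(z)$. So $\{|f|=1\}$ is invariant and equals $A$. It follows that $P_tf^n=e^{in\alpha t}f^n$ for all $n$. Approximate $f^n$ uniformly on $A$ by smooth functions bounded by $2$ on $E$, and let $t\to\infty$ in \eqref{eq:unif}. This bounds the Lipschitz constant of $f^n$ independently of $n$.

Along any trajectory $z_t$ in $A$ we therefore have $|e^{in\alpha t}-1|\le C\dist(z_t,z_0)$. If $\alpha\neq0$, the choice $t=\pi/(n|\alpha|)$ gives a contradiction as $n\to\infty$. So $\alpha=0$. The level sets of $f$ are then invariant, and $f$ is constant.

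Thus $P_tf\to\pi_A(f)$ uniformly on $A$, for an invariant probability measure $\pi_A$. Its support is invariant and hence equals $A$.

Take a finite $\delta/2$-net of $A$. For each net point take a smooth $0\le f_l\le1$, equal to one at that point and supported within $\delta/2$ of it. Then $\pi_A(f_l)>0$. By \eqref{eq:unif} there is an open $O_A\supset A$ on which $P_tf_l\ge c>0$, for all $l$ and all large $t$.

For any $z$, the closure of $\bigcup_tR_t(z)$ is invariant and contains some phase $A$. So $\PP(Z_t\in O_A\mid Z_0=z)>0$ for some $t$. By lower semicontinuity, this probability is bounded below near $z$. Compactness of $E$ and the Markov property give (ii) for $u=0$. Finally, the feedbacks are uniformly bounded. By Girsanov's theorem and the Cauchy--Schwarz inequality, an event on $[s,s+T]$ of probability $\eta$ under $u=0$ has probability at least $e^{-CT}\eta^2$ under $u\in\U$.
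\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
The leader can move arbitrarily fast, so invariant sets have the form $\T^d\times G$. We identify them with $G$. By (F3), they are also invariant under relaxed leaders.

\emph{Monotonicity.} Let $\kappa<\kappa'$. Since $K\m=0$, we have $\kappa K\nu=\kappa'K\nu'$ for $\nu'=\frac\kappa{\kappa'}\nu+(1-\frac\kappa{\kappa'})\m$. So a set invariant at strength $\kappa'$ is invariant at strength $\kappa$. Every $\kappa'$-phase thus contains a $\kappa$-phase, and the number of phases is non-increasing.

\emph{Large $\kappa$.} Start in any phase and use $\nu=\m$ for one unit of time. From then on let $g_t$ solve the linear equation with drift $b_0$. By (F2), $g_t\le M$ for $t\ge1$, with $M$ independent of $\kappa$. If $\kappa\ge M$, then $\nu_t=\m+(\m-g_t)/\kappa$ is a probability measure and $K(g_t+\kappa\nu_t)=0$. So $g_t$ is a relaxed trajectory. Every phase therefore contains the invariant law of the diffusion with drift $b_0$, and there is only one phase.

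\emph{The exceptional set.} Let $G_\kappa(\mu)$ be the smallest invariant set containing $\mu$ at strength $\kappa$. It increases with $\kappa$. For fixed $\mu$ we claim that
\begin{equation}\label{eq:right}
G_\kappa(\mu)=\bigcap_{\kappa'>\kappa}G_{\kappa'}(\mu)
\end{equation}
for all but countably many $\kappa$. Indeed, if \eqref{eq:right} fails, then $\kappa=\inf\{\kappa':G_{\kappa'}(\mu)\cap B\ne\emptyset\}$ for some member $B$ of a fixed countable base of the topology.

For each rational strength choose one point in each phase. This gives a countable set $\mathcal D$. By monotonicity, every phase at every strength $\kappa$ equals $G_\kappa(\mu)$ for some $\mu\in\mathcal D$. We exclude the countably many $\kappa$ at which \eqref{eq:right} fails for some $\mu\in\mathcal D$.

\emph{Stability.} Let $G=G_\kappa(\mu)$ be a phase satisfying \eqref{eq:right}, and let $\varepsilon>0$. By compactness, choose $\kappa'>\kappa$ such that $G_{\kappa'}(\mu)$ lies within $\varepsilon/2$ of $G$. Consider a $\delta$-chain starting within $\delta$ of $G$, with populations $\mu_n$. Let $y_t$, $t\in[n,n+1)$, be a leader path realising its $n$-th step up to an error less than $\delta$. Let $\Phi_n$ be the time-one map of the population along that path.

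Choose $\mu_0'\in G$ within $\delta$ of $\mu_0$, and put $\mu'_{n+1}=\Phi_n(\mu_n)$. Then $\mu_n'$ is within $\delta$ of $\mu_n$ for all $n$. On $[n,n+1)$ let $\tilde g_t$ be the solution started from $\mu'_n$ and driven by $y_t$. Its jump at time $n+1$ is $\Phi_n(\mu_n)-\Phi_n(\mu_n')$. This jump is $O(\delta)$ in $H_1$ by (F1), and bounded in $C^1$ by (F2). By compactness, its $L^\infty$ norm is at most some $\varpi(\delta)$, with $\varpi(\delta)\to0$ as $\delta\to0$.

Let $g_t$ solve the \emph{linear} equation with drift $b_0+K(\tilde g_t+\kappa\delta_{y_t})$ and $g_0=\mu_0'$. Between jumps, $\tilde g$ solves the same equation. Summing the contributions of the jumps with (F2) gives $\sup_t\|\tilde g_t-g_t\|_\infty\le C\varpi(\delta)$. For small $\delta$ this is at most $\kappa'-\kappa$. Then
\[
\nu_t=\frac1{\kappa'}\big(\kappa\delta_{y_t}+(\kappa'-\kappa)\m+\tilde g_t-g_t\big)
\]
is a probability measure, and $K(g_t+\kappa'\nu_t)=K(\tilde g_t+\kappa\delta_{y_t})$. So $g$ is a relaxed trajectory at strength $\kappa'$ and stays in $G_{\kappa'}(\mu)$. Since $\mu_n$ is within $\delta+C\varpi(\delta)$ of $g_n$, the chain stays within $\varepsilon$ of $G$ when $\delta$ is small.
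\end{proof}

\subsection{Proofs for Section \ref{sec:chaos}}\label{app:chaos}

\begin{proof}[Proof of Lemma~\ref{lem:confine}]
Take $\varepsilon$ small, and take $\delta\le\varepsilon$ from the definition of stability. Let $O'$ be the $\delta$-neighbourhood of $A$. A trajectory of the limit started in $O'$ is a $\delta$-chain at integer times. By (F1) it stays within $C\varepsilon$ of $A$ at all times. For small $\varepsilon$, the closure of the union of these trajectories is an invariant neighbourhood of $A$ inside $O$.

On $[n,n+1]$, It\^o's formula shows that $\mu^N$ solves the PDE in \eqref{eq:MF} along the path $Y^N$, with the additional martingale term
\[
\mathcal M_t=-\frac\sigma N\sum_i\int_n^t\nabla\delta_{X^i_s}\cdot dB^i_s .
\]
Its quadratic variation in $H_0$ is at most $C/N$, under any control. The norm of a continuous Hilbert-valued martingale can be realised as the norm of a planar martingale with the same quadratic variation \cite{KS}. So the usual exponential inequality gives $\PP(\sup_t\|\mathcal M_t\|_{H_0}\ge a)\le4e^{-cNa^2}$.

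Let $g$ solve the PDE along the same leader path, with $g_n=\mu^N_n$. Write the mild equation for $\mu^N-g-\mathcal M$, and note that $\Delta$ maps $H_0$ boundedly into $H_1$. The singular Gr\"onwall lemma gives
\[
\sup_{[n,n+1]}\|\mu^N_t-g_t\|_{H_1}\le C\sup_{[n,n+1]}\|\mathcal M_t\|_{H_0}.
\]
Outside an event of probability $C(1+T)e^{-cN}$, the right side is less than $\delta$ for all $n\le T$. Then $(Z^N_n)$ is a $\delta$-chain up to that time, and $Z^N$ stays within $C\varepsilon$ of $A$ on $[0,T]$.
\end{proof}

\subsection{Proofs for Section \ref{sec:control}}\label{app:control}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
For an invariant set $F$, the function $t\mapsto\sup_F\psi_t$ is submultiplicative and $t\mapsto\inf_F\psi_t$ is supermultiplicative. So $\Lambda_F=\lim_{t\to\infty}t^{-1}\log\sup_F\psi_t$ exists, and
\begin{equation}\label{eq:Fekete}
\inf_F\psi_t\le e^{\Lambda_Ft}\le\sup_F\psi_t\qquad\text{for all }t\ge0 .
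\end{equation}
Let $A$ be the stable phase. Note that $\Lambda_F\ge\Lambda_A$ when $F\supset A$.

\emph{Step 1: a Lipschitz estimate.} Take $k=1$. Choose $\tau$ so large that $C_0e^{-\gamma_0\tau}\psi_\tau<\frac12e^{\Lambda_A\tau}$ on $A$. This inequality persists within some distance $2\delta_0$ of $A$. We take $3\delta_0$ smaller than the distance from $A$ to the other phases. We claim that, for every invariant $F\supset A$ within $\delta_0$ of $A$ and every Lipschitz function $h$ on $F$,
\begin{equation}\label{eq:Lip}
e^{-\Lambda_F\tau}\Lip_F(Q_\tau h)\le\tfrac12\Lip_F(h)+C_2\sup_F|h|,
\end{equation}
with $C_2$ independent of $F$.

Extend $h$ to $\X_1$ with the same Lipschitz constant and bound. Projecting on finitely many Fourier modes and mollifying gives smooth functions that obey the same bounds and converge to the extension uniformly on $E$. For two points of $F$ at distance at most $\delta_0$, apply \eqref{eq:LY} to these functions along the segment joining the points, with $F'=E$. For points further apart, use the bound on $|Q_\tau h|$. This proves \eqref{eq:Lip}.

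\emph{Step 2: two-sided bounds.} Put $\delta=\min(\delta_0,1/(24C_2))$. Let $F$ be any invariant neighbourhood of $A$ within distance $\delta$ of $A$. Arbitrarily small ones exist by Lemma~\ref{lem:confine}. For $z\in F$ and radii at most $\delta$, the phase in Proposition~\ref{prop:phases}(ii) must be $A$, because the process stays in $F$.

Put $h_n=e^{-\Lambda_Fn\tau}\psi_{n\tau}$, $M_n=\sup_Fh_n$ and $L_n=\Lip_F(h_n)$. Then $M_n\ge1$, $L_0=0$ and $L_{n+1}\le\frac12L_n+C_2M_n$. Call $n$ a \emph{record} if $(3/2)^jM_j\le(3/2)^nM_n$ for all $j\le n$. There are infinitely many records. At a record,
\[
L_n\le2C_2M_n\sum_{i\ge1}(3/4)^i=6C_2M_n .
\]
Choose $a\in A$ within $\delta$ of a maximum point of $h_n$ on $F$. Then $h_n\ge M_n/2$ on $F\cap B(a,\delta)$.

This has two consequences. First, $\sup_Ah_n\ge\frac12$ infinitely often, so $\Lambda_A=\Lambda_F=:\Lambda$. Second, Proposition~\ref{prop:phases}(ii) and the boundedness of $q$ give $\inf_Fh_{n+n_0}\ge cM_n$, with $n_0$ and $c>0$ fixed. By \eqref{eq:Fekete}, $M_n\le1/c$ at every record. Each index at which $M_n$ reaches a new maximum is a record. Hence $(M_n)$ is bounded, and so is $(L_n)$.

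Now \eqref{eq:Fekete} for $A$ gives $\sup_Ah_n\ge1$ for \emph{every} $n$. Thus $h_n\ge\frac12$ on the intersection of $F$ with a ball of fixed radius centred in $A$. A second use of Proposition~\ref{prop:phases}(ii) gives $\inf_Fh_{n+n_1}\ge c'>0$ for all $n$, with $n_1$ fixed. Since $q$ is bounded, we conclude that
\begin{equation}\label{eq:two}
C^{-1}\le e^{-\Lambda t}\psi_t\le C\qquad\text{on $F$, for all }t\ge0 .
\end{equation}

\emph{Step 3: derivatives.} Fix $k$. By \eqref{eq:two} we can choose a new $\tau$ with $C_0e^{-\gamma_0\tau}[\psi_\tau]_{0,F}\le\frac12e^{\Lambda\tau}$. Put $x_j(t)=e^{-\Lambda t}[\psi_t]_{j,F}$. Then \eqref{eq:LY} with $F'=F$ gives
\[
x_j(t+\tau)\le\tfrac12x_j(t)+C\sum_{i<j}x_i(t).
\]
The function $x_0$ is bounded, and each $x_j$ is bounded on $[0,\tau]$ by (F1). By induction every $x_j$ is bounded. With the lower bound in \eqref{eq:two}, this bounds the derivatives of $V_t=-\lambda\sigma_Y^2\log\psi_t$ on $F$.
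\end{proof}

\subsection{Proofs for Section \ref{sec:HK}}\label{app:HK}

\begin{proof}[Proof of Proposition~\ref{prop:gradient}]
Let $\T^d\times G$ be a phase. Translates of phases are phases, and distinct phases are a fixed distance apart. So small translations preserve $G$, and hence all translations do.

By minimality, the phase is the closure of $\bigcup_{t\ge1}R_t(z)$ for any of its points $z$. By (F2), $G$ therefore consists of densities that are uniformly positive and bounded in every $C^n$. So $\mathcal F$ is continuous on $G$ and attains its minimum at some $g\in G$. The relaxed leader $\nu=\m$ produces the dynamics without a leader, along which
\[
\frac d{dt}\mathcal F(g_t)=-\int g_t\,|\nabla(\vartheta\log g_t+W*g_t)|^2 .
\]
This flow stays in $G$, so $g$ is stationary.

Let $\xi$ be a smooth function with zero mean. Let $g_t$ solve the linear equation with drift $K(g+\varepsilon\xi)$ and $g_0=g$. It converges to the density $g^\varepsilon\propto g\,e^{-\varepsilon W*\xi/\vartheta}$. The maximum principle for $g_t/g^\varepsilon$ gives $\sup_t\|g_t-g\|_\infty=O(\varepsilon)$. For small $\varepsilon$,
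\[
\nu_t=\m+\kappa^{-1}(g+\varepsilon\xi-g_t)
\]
is therefore a probability measure, and $K(g_t+\kappa\nu_t)=K(g+\varepsilon\xi)$. Hence $g^\varepsilon\in G$ and $\mathcal F(g^\varepsilon)\ge\mathcal F(g)$. Expanding to second order in $\varepsilon$ gives $\mathcal Q(\varphi)\ge0$ for $\varphi=W*\xi-\int W*\xi\,dg$.

On $L^2_0(g)$ we have $\mathcal Q(\varphi)=\vartheta\|\varphi\|^2+\langle\varphi,S\varphi\rangle$, with the bounded self-adjoint operator $S\varphi=W*(g\varphi)-\int W*(g\varphi)\,dg$. Taking $\xi=g\varphi$ with $\varphi$ smooth shows that $\mathcal Q\ge0$ on the closure of $\operatorname{ran}S$. Clearly $\mathcal Q\ge0$ on $\ker S$. These two subspaces span $L^2_0(g)$ and are orthogonal for $\mathcal Q$. So $g$ is weakly stable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HK}]
We translate each weakly stable state $g$ so that $U=W*g$ attains its global minimum at $0$.

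\emph{Concentration.} Let $\bar g$ be a weak limit of such states as $\vartheta\to0$. Pass to the limit in $\mathcal Q\ge0$ with centred continuous test functions, and then use density. This gives
\[
\iint W(x-x')\varphi(x)\varphi(x')\,\bar g(dx)\bar g(dx')\ge0\qquad\text{for all }\varphi\in L^2_0(\bar g).
\]
Suppose that the support of $\bar g$ contains two points $x\ne x'$. Take $\varphi=\mathbf 1_B/\bar g(B)-\mathbf 1_{B'}/\bar g(B')$, with balls $B,B'$ shrinking to $x,x'$. In the limit, $2(W(0)-W(x-x'))\ge0$, which is false. So $\bar g$ is a Dirac mass, and our normalisation gives $\bar g=\delta_0$.

Thus $U\to W$ in $C^2$ as $\vartheta\to0$, uniformly over the normalised weakly stable states. For small $\vartheta$ it follows that
\begin{equation}\label{eq:quad}
c|x|^2\le U(x)-U(0)\le C|x|^2\qquad\text{on }[-\tfrac12,\tfrac12]^d,
\end{equation}
with constants depending only on $W$.

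\emph{Uniqueness.} Let $g^0,g^1$ be two such states, with potentials $U^0,U^1$. Put $h=U^1-U^0$ and $M=\|\nabla^2h\|_\infty$. Since $\nabla h(0)=0$, we have $|h(x)-h(0)|\le M|x|^2/2$.

For $a\in[0,1]$ consider the probability density $g^a\propto e^{-(U^0+ah)/\vartheta}$. By \eqref{eq:quad}, its second moment is $O(\vartheta)$ and its fourth moment is $O(\vartheta^2)$. For a Lipschitz function $\phi$, the Cauchy--Schwarz inequality gives
\[
\Big|\frac d{da}\int\phi\,dg^a\Big|=\frac1\vartheta\,|\operatorname{Cov}_{g^a}(\phi,h)|\le C\vartheta^{1/2}M\Lip(\phi).
\]
Take $\phi=\partial_i\partial_jW(x-\cdot)$ and integrate over $a$. This yields $M\le C\vartheta^{1/2}M$. For small $\vartheta$ we get $M=0$, so $h$ is constant and $g^0=g^1$.

By Proposition~\ref{prop:gradient}, a weakly stable state exists and every phase contains it. So there is one phase, and Theorem~\ref{thm:chaos}(c) applies.
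\end{proof}

\end{document}
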